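# Nonlinear Feature Extraction Based on Decision Boundaries: The Number of Exponentials a Classifier Needs Is a Matrix Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Landgrebe related the number of linear features a classifier needs to the rank of a matrix of normals to its decision boundary. We prove a corresponding theorem for nonlinear features. It applies to classifiers built from exponentials and smooth algebraic operations, such as Gaussian mixture rules, Gaussian kernel machines, sigmoid networks and softmax attention. Algebraic operations are not counted, and decisions must be reproduced exactly.

For any regular piece of the boundary, the least number of exponentials that reproduces the decisions near a point of that piece equals the rank of a nonlinear decision boundary feature matrix. Logarithms, trigonometric functions and error functions cannot lower this number. The range of the matrix has a rational basis. This basis identifies the necessary features and gives an explicit minimal classifier. If the whole boundary is regular and the exponents are rationally independent on each piece, the count of exponentials also holds for whole multiclass decision rules, on all sufficiently large relatively compact regions. Finally, classifiers of bounded size with too few exponentials have a disagreement bounded away from zero, however large their weights.

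## I. INTRODUCTION

Lee and Landgrebe [1] asked two questions about a classifier. How many features are needed to make the same decisions, and which features are they? For linear features they answered both with the decision boundary feature matrix (DBFM), the average outer product of the normals to the boundary. They also observed that a curved boundary usually gives this matrix full rank.

A mixture classifier or a neural network makes its curved boundary from nonlinear features, often arranged in many layers. The same two questions can be asked about these features. They are harder, because a competing classifier may have another architecture and compute different features. Its discriminant function may share nothing with the original except a sign.

We answer both questions for classifiers whose only non-algebraic operation is the exponential. Add a small constant to each exponent, and record how fast the boundary moves at each of its points. The average outer product of these velocity vectors, corrected for rational relations among the exponents, is the *nonlinear DBFM*. Let $r$ be its rank on a piece of the boundary where the gradient does not vanish. We prove the following.

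1. The null space has a rational basis. A null shift that respects the relations leaves the boundary exactly fixed (Theorem 1).
2. Near each point of the piece, $r$ exponentials suffice. No classifier can use fewer than $r$ nonlinear features, even if it may use other special functions (Theorem 2).
3. The $r$ necessary exponents are unique up to rational linear combinations and constants, even away from the boundary (Theorem 3).
4. The count of exponentials holds for a whole multiclass rule, provided that its boundary is regular and its exponents are rationally independent on each piece (Theorem 4).
5. Classifiers of bounded size with fewer than $r$ exponentials cannot approximate the decisions arbitrarily well (Theorem 5).

Theorems 1, 2, 3 and 5 need no genericity assumption on the weights. In Section VI we evaluate the rank for Gaussian mixtures and for deep logistic, tanh and SiLU networks, under conditions stated there. Piecewise linear classifiers are not covered.

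## II. BACKGROUND AND PREVIOUS WORKS

The DBFM was extended to nonparametric classifiers in [2] and to neural networks in [3]. Related gradient matrices now give noise-tolerant guarantees for Gaussian inputs [4], [5]. In all of this work the extracted features are linear.

Another line of work asks whether a network is determined by its output. Fefferman [6] proved this for generic tanh networks, and Vlačić and Bölcskei [7] removed the genericity conditions. Recent results treat ReLU networks [8] and polynomial networks [9]. These results use real-valued outputs. Carlini et al. [10] recover a ReLU network of known architecture from its decisions alone. In each case the network is compared with networks of the same kind. Here the competitors include every architecture, with unlimited algebraic processing, and we determine the exact minimum.

Counting only the non-rational operations of a computation is an established model. Pippenger [11] used it for root extractions, and Grigoriev, Singer and Yao [12] for computing algebraic functions by logarithms and exponentials. These papers concern the value of a given function. A decision boundary leaves the function free.

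Our tools come from differential algebra. The relations among exponentials are described by the theorems of Ax [13], Rosenlicht [14] and Risch [15]. The derivations in Lemma 3 follow the method of Ax, as developed by Kirby [16]. Lemma 4 is an analogue of the observability rank condition of Hermann and Krener [17]. The middle step in the proof of Theorem 1 is a classical argument of Liouville type. To our knowledge, the rank formula for decision boundaries and the accompanying construction are new.

## III. CLASSIFIERS AND NONLINEAR FEATURES

### A. Exponential Classifiers

Let $U\subset\mathbb R^N$ be open and connected, with $N\ge2$. Write an observation as $X=(x_1,\dots,x_N)=(x',x_N)$.

**Definition 1.** An *exponential classifier* is a finite list of real analytic functions on $U$, called *gates*. The list begins with $x_1,\dots,x_N$. Each later gate $w$ is of one of two kinds.

- *Algebraic:* $T(v,w)=0$ and $T_w(v,w)\neq0$ throughout $U$, where $T$ is a real polynomial, $T_w=\partial T/\partial w$, and $v$ denotes the earlier gates.
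- *Exponential:* $w=e^{y}$, where $y$ is an earlier gate.

One gate $h$ is the discriminant, and the decision is the sign of $h$.

We write the exponential gates in order as $u_j=e^{y_j}$, $j=1,\dots,n$, and put $u^q=\prod_j u_j^{q_j}$.

Algebraic gates include sums, products, quotients and rational powers of positive quantities. The definition therefore covers Gaussian mixtures, Gaussian kernels, the logistic, tanh and SiLU activations, softmax attention, and layer normalization with a positive regularizer.

The *ring of the classifier* is the real algebra generated by the gates and the functions $1/T_w$. It is closed under partial differentiation. Each of its elements is algebraic over $\mathbb R(x,u)$ and can be appended as a gate without further exponentials.

### B. Two Results from Differential Algebra

We use three standard facts in characteristic zero.

- The derivations of a finitely generated field extension form a vector space whose dimension is the transcendence degree.
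- The elements killed by all these derivations are exactly those algebraic over the base field.
- A domain of finite transcendence degree loses transcendence degree when divided by a nonzero prime ideal.

**Lemma 1 (Ax).** Let $z_1,\dots,z_d$ be analytic on a connected open subset of $\mathbb R^m$ with coordinates $t$. Suppose they are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(t,z,e^z)$ has transcendence degree at least $m+d$ over $\mathbb R$.

*Proof.* By [13, Theorem 3], the transcendence degree of $\mathbb R(z,e^z)$ is at least $d$ plus the rank of the Jacobian of $z$. Append $a_1t_1,\dots,a_mt_m$ to the list, choosing each $a_i$ outside a countable set so that independence persists. The bound becomes $d+2m$. Deleting the $m$ functions $e^{a_it_i}$ lowers it by at most $m$. ∎

**Lemma 2 (Rosenlicht [14, Proposition 4]).** Let $k\subset L$ be fields of characteristic zero, and let $\gamma_1,\dots,\gamma_m\in k$ be linearly independent over $\mathbb Q$. Suppose that $z\in L$ and nonzero $w_1,\dots,w_m\in L$ satisfy
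$$\sum_l\gamma_l\,\frac{Dw_l}{w_l}=Dz$$
for every derivation $D$ of $L$ over $k$. Then $z$ and all the $w_l$ are algebraic over $k$.

## IV. DEFINITIONS

### A. Boundary Patches

The effective decision boundary of [1] is a part of the whole boundary. We also begin with a part.

**Definition 2.** A *patch* $S$ is, after renumbering the coordinates, an analytic graph $x_N=\xi(x')$ over an open box. It is a *boundary patch of $h$* if $h=0$ and $h_N:=\partial h/\partial x_N\ne0$ on $S$. A *piece* of $S$ is the graph over a smaller box.

Suppose an analytic function $g\not\equiv0$ vanishes on $S$. Differentiate it in $x_N$ until the next derivative no longer vanishes identically on $S$. A piece of $S$ is then a boundary patch of the resulting function. We call this *regularizing* $g$.

### B. Nonlinear Intrinsic Discriminant Dimension

**Definition 3.** Let $\varphi_1,\dots,\varphi_k$ be analytic on a connected neighborhood of a piece of $S$. They form a *closed feature set* if their first partial derivatives are algebraic over $\mathbb R(x,\varphi)$. The set *carries* $S$ if some analytic $g\not\equiv0$, algebraic over $\mathbb R(x,\varphi)$, vanishes on that piece. The *nonlinear intrinsic discriminant dimension* $d(S)$ is the least size of a closed feature set that carries $S$.

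This allows a wide range of competitors. In an analytic computation, each evaluation of $\exp$, $\log$, $\sin$, $\arctan$ or a real power adds one feature. An evaluation of $\operatorname{erf}(t)$ adds two, the second being $e^{-t^2}$. The evaluations may be nested to any depth. If the result has the same sign as $h$ near a point of $S$, then it vanishes on a piece of $S$, and so its features carry $S$.

We say that an exponential classifier carries $S$ if its ring contains a nonzero function that vanishes on a piece of $S$. Its exponentials then form a closed feature set that carries $S$.

### C. Nonlinear Decision Boundary Feature Matrix

For a *shift* $b\in\mathbb R^n$, replace each rule $u_j=e^{y_j}$ by $u_j=e^{y_j+b_j}$. By the implicit function theorem, every gate $g$ becomes an analytic function $g(X,b)$ near $U\times\{0\}$. Put
$$\delta(X)=\nabla_b\,h(X,0).$$
This vector is computed by one pass of backpropagation.

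A *relation* on $S$ is a vector $q\in\mathbb Q^n$ such that $q\cdot y$ is constant on $S$. Let $B\subset\mathbb R^n$ be the subspace orthogonal to all relations. Let $\Pi$ be the orthogonal projection onto $B$, which is a rational matrix. The classifier is *reduced* on $S$ if it has no nonzero relation there, so that $\Pi=I$.

**Definition 4.** The *nonlinear DBFM* of a boundary patch $S$ is
$$\Sigma_S=\int_S \mathbf N(X)\mathbf N(X)^t\,p(X)\,dS,\qquad \mathbf N=\frac{\Pi\delta}{|\nabla h|},$$
where $p$ is any positive continuous weight for which the integral is finite. We write $R$ for its range, $r$ for its rank, and
$$V=B\cap R^\perp=\{b\in B:\ b\cdot\delta=0\text{ on }S\}.$$

The space $R$ is spanned by the values of $\mathbf N$. By analyticity, $B$, $R$ and $V$ do not change when $S$ is replaced by a piece of itself.

Suppose that $y_j=x_j$ for $j=1,\dots,N$, that $h$ uses $X$ only through these exponentials, and that the classifier is reduced. Then $\mathbf N$ is the unit normal, and $\Sigma_S$ is the matrix of [1] up to normalization.

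**Definition 5.** A shift $b\in B$ is *discriminantly redundant* if, for every $X\in S$, we have $h(X,tb)=0$ for all small $t$.

## V. NONLINEAR FEATURE EXTRACTION BASED ON THE DECISION BOUNDARY

Throughout this section, $S$ is a boundary patch of an exponential classifier.

### A. Shifts and the Shape of the Boundary

Regard functions on $S$ as functions of $x'$, with partial derivatives $\partial_1,\dots,\partial_{N-1}$. Let $K$ be the field generated over $\mathbb R$ by the restrictions of the gates to $S$. Since $\partial_i\xi=-(\partial h/\partial x_i)/h_N$, this field is closed under each $\partial_i$.

For a derivation $D$ of $K$ over $\mathbb R$, put
$$\beta_j(D)=\frac{Du_j}{u_j}-Dy_j .$$
Then $\beta(\partial_i)=0$. Every gate $g$ satisfies
$$Dg=\sum_{i=1}^N\frac{\partial g}{\partial x_i}\,Dx_i+\sum_{j=1}^n\frac{\partial g}{\partial b_j}\,\beta_j(D),\tag{1}$$
where the partial derivatives are taken at $b=0$ and restricted to $S$. This follows by induction along the list. At an algebraic gate, differentiate $T(v,w)=0$. At an exponential gate, use $Du_j=u_j(Dy_j+\beta_j(D))$.

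**Lemma 3.** The map $\beta$ is an isomorphism from the derivations of $K$ over $\mathbb R(x')$ onto $B\otimes K$. For $b\in B$, the derivation $D_b=\beta^{-1}(b)$ commutes with every $\partial_i$, and
$$D_b\,\xi=-\,b\cdot\delta/h_N.\tag{2}$$

*Proof.* If $q$ is an integer relation, then $q\cdot y$ and $u^q$ are constant on $S$. Hence $q\cdot\beta(D)=0$, and $\beta$ takes its values in $B\otimes K$.

Since $h=0$ in $K$, equation (1) gives
$$0=h_ND\xi+\delta\cdot\beta(D).$$
If $\beta(D)=0$, then $D\xi=0$, and (1) shows that $D=0$. So $\beta$ is injective. The $y_j$ span a rational space of dimension $\dim B$ modulo constants on $S$. By Lemma 1, $K$ has transcendence degree at least $\dim B$ over $\mathbb R(x')$. Hence $\beta$ is onto, and the displayed equation gives (2).

Direct calculation gives $\beta([D,D'])=D\beta(D')-D'\beta(D)$. The commutator $[D_b,\partial_i]$ therefore has $\beta=0$. It also kills $x'$, so it is zero. ∎

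Let $J\subset K$ be the field generated by $x'$, $\xi$ and all partial derivatives $\partial^\alpha\xi$. This field depends only on the surface $S$.

**Lemma 4.** The derivations of $K$ over $J$ are spanned by the $D_b$ with $b\in V$. The transcendence degree of $J$ over $\mathbb R(x')$ is $r$.

*Proof.* Let $\nu=\Pi\delta/h_N$. Lemma 3 gives $D_b\,\partial^\alpha\xi=-b\cdot\partial^\alpha\nu$. By linearity, a derivation $D$ over $\mathbb R(x')$ kills $J$ exactly when $\beta(D)$ is orthogonal to every $\partial^\alpha\nu$.

The $K$-span of the vectors $\partial^\alpha\nu$ is closed under each $\partial_i$. Take its reduced echelon basis. The derivative of a basis vector lies in the span and has zeros in all pivot positions, so it is zero. The basis therefore consists of real vectors. Their real span contains all values of $\nu$ and is orthogonal to $R^\perp$, so it equals $R$.

Thus $D$ kills $J$ exactly when $\beta(D)\in V\otimes K$. The transcendence degree of $J$ over $\mathbb R(x')$ is $\dim B-\dim V=r$. ∎

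In particular, all exponential classifiers that have $S$ as a boundary patch give the same rank.

### B. Redundancy Testing Theorem

**Theorem 1.**

(a) The spaces $R$ and $V$ have rational bases.

(b) A shift $b\in B$ is discriminantly redundant if and only if $\Sigma_Sb=0$. Each point of $S$ has a neighborhood on which $h(\cdot,b)$ and $h$ have the same sign for all sufficiently small $b\in V$.

*Proof.* (a) Let $K_0$ be the algebraic closure of $J$ in $K$. By Lemma 4, it is the common kernel of the $D_b$ with $b\in V$. It contains $x_1,\dots,x_N$ and is closed under each $\partial_i$.

Take $c\in R$. Write $c=\sum_l\gamma_lq_l$, with $q_l\in\mathbb Z^n$ and with real numbers $\gamma_l$ that are independent over $\mathbb Q$. Every derivation $D$ of $K$ over $K_0$ satisfies $c\cdot\beta(D)=0$, that is,
$$\sum_l\gamma_l\,\frac{D(u^{q_l})}{u^{q_l}}=D(c\cdot y).$$
By Lemma 2, each $u^{q_l}$ lies in $K_0$. Fix $l$ and put $z=q_l\cdot y$. Then $\partial_iz=\partial_i(u^{q_l})/u^{q_l}$ lies in $K_0$.

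We claim that $z\in K_0$. Let $K_j$ be the algebraic closure of $K_0(u_1,\dots,u_j)$ in $K$. Then $y_j\in K_{j-1}$ and $K_n=K$. By induction, each $K_j$ is closed under the $\partial_i$.

Suppose that $z\in K_j\setminus K_{j-1}$. Then $u_j$ is transcendental over $K_{j-1}$. The derivations of $K_j$ over $K_{j-1}$ are the multiples of the derivation $E$ with $Eu_j=u_j$. The commutator $[E,\partial_i]$ kills $K_{j-1}$ and $u_j$, so it vanishes. Hence $\partial_iEz=E\partial_iz=0$ for all $i$, and $Ez$ is a real constant $a$. If $a=0$, then $z\in K_{j-1}$. If $a\ne0$, then $a\,Eu_j/u_j=Ez$, and Lemma 2 makes $u_j$ algebraic over $K_{j-1}$. Both are contradictions, which proves the claim.

For $b\in V$ we now have
$$q_l\cdot b=\frac{D_b(u^{q_l})}{u^{q_l}}-D_bz=0 .$$
So the rational vector $\Pi q_l$ lies in $B\cap V^\perp=R$. Since $c=\sum_l\gamma_l\Pi q_l$, rational vectors span $R$. They then also span $V=B\cap R^\perp$.

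(b) A redundant shift lies in $V$, as we see by differentiating at $t=0$.

Conversely, let $b\in V$. By (2), $D_b$ kills all of $x_1,\dots,x_N$. Let $\mathcal A$ be the algebra of functions of $(X,t)$ generated by the shifted gates $g(X,tb)$ and the corresponding functions $1/T_w$. It is closed under $\partial/\partial t$. Let $\rho:\mathcal A\to K$ be restriction to $X\in S$ and $t=0$. By (1),
$$\rho\,\frac{\partial g}{\partial t}=D_b\,\rho g$$
for every gate. By the product rule, the same identity holds on all of $\mathcal A$. Therefore $\rho(\partial^kh/\partial t^k)=D_b^k\rho h=0$ for every $k$. Since $h$ is analytic in $t$, we get $h(X,tb)=0$ for $X\in S$, on the whole interval around $t=0$ where it is defined.

Near a point of $S$ and for small $b\in V$, the function $h(\cdot,b)$ thus vanishes on $S$. It is also strictly monotone in $x_N$, in the same direction as $h$. So the signs agree. ∎

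### C. Procedure to Remove Redundant Features

Because redundancy is exact, the redundant shift may be chosen differently at each $X$. We choose it so that some exponentials need not be evaluated.

**Procedure (near a point of $S$)**

1. If there is a nonzero relation, write it as $q\cdot y=c$ on $S$, scaled so that its last nonzero entry is $q_j=1$. Replace the exponential $u_j$ by
$$(1+q\cdot y-c)\;e^{c}\prod_{i<j}u_i^{-q_i}.$$
Repeat until the classifier is reduced.
2. Find a rational basis of the range $R$ of the nonlinear DBFM. By elimination, arrange that the last nonzero entries of the basis vectors equal 1 and occupy distinct positions. Call these positions *pivots*.
3. If $j$ is not a pivot, replace $u_j$ by a polynomial in $X$ that is close to it.
4. If $j$ is the pivot of the basis vector $q$, compute
$$\hat u_j=\exp(q\cdot\hat y)\prod_{i<j}\hat u_i^{-q_i},$$
where hats denote the gates of the new classifier. Keep the equations of all algebraic gates.

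STEP 1 replaces a factor $e^\tau$ by $1+\tau$, where $\tau=q\cdot y-c$ vanishes on $S$. Every later gate changes by $O(\tau^2)$, so values and gradients on $S$ are unchanged. Near the chosen point, $S$ remains a boundary patch and the decisions are the same. By Lemma 4, the rank is also the same.

**Lemma 5.** Let $R\subset\mathbb R^n$ be any rational subspace of dimension $r$. Let $U'$ be connected and open, with compact closure in $U$, and let $\eta>0$. With suitable polynomials, STEPs 2–4 give an exponential classifier on $U'$ with $r$ exponentials. Each original gate $g$ is replaced by
$$\hat g(X)=g(X,v(X)),\qquad\text{where } v(X)\in R^\perp \text{ and } |v(X)|<\eta .$$

*Proof.* Only the pivots use an exponential. If the true values $u_j$ were used in STEP 3, then STEP 4 would also return the true values. By the Weierstrass theorem and compactness, we can choose the polynomials so that all new gates are defined on $U'$ and are uniformly close to the old ones. In particular, $\hat u_j>0$.

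Put $v_j=\log\hat u_j-\hat y_j$, which is uniformly small. STEP 4 says that $q\cdot v=0$ for each basis vector $q$. The new gates solve the equations with shift $v(X)$. Local uniqueness of simple roots gives $\hat g(X)=g(X,v(X))$. ∎

### D. Finding the Intrinsic Discriminant Dimension and the Features

**Theorem 2.** For every boundary patch $S$ of every exponential classifier,
$$d(S)=\operatorname{rank}\Sigma_S .$$
Near each point of $S$, the Procedure gives a classifier with exactly this many exponentials and exactly the same decisions.

*Proof.* After STEP 1 we have $V=R^\perp$. Lemma 5 and Theorem 1(b) show that $\hat h$ and $h$ have the same sign near the chosen point. Hence $d(S)\le r$.

Conversely, let $\varphi_1,\dots,\varphi_k$ be a closed feature set that carries $S$ through a function $g$. Let $A$ be the algebra generated by $x$, $\varphi$, $g$ and all their partial derivatives. Its elements are algebraic over $\mathbb R(x,\varphi)$, so $A$ is a domain of transcendence degree at most $N+k$. Restriction to the piece of $S$ has a nonzero kernel. The fraction field $F$ of the image therefore has transcendence degree at most $N+k-1$.

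Regularize $g$. The formula $\partial_i\xi=-(\partial g/\partial x_i)/g_N$ shows that $F$ is closed under each $\partial_i$. It contains $x'$ and $\xi$, so it contains $J$. By Lemma 4,
$$N-1+r\le N+k-1,$$
and so $k\ge r$. ∎

**Theorem 3.** Let $\mathcal C'$ be any exponential classifier that carries $S$.

(a) For every rational $q\in R$, the function $q\cdot y$ agrees on a piece of $S$ with a rational combination of the exponents of $\mathcal C'$, plus a constant.

(b) Let $\hat{\mathcal C}$ be an exponential classifier with exactly $r$ exponents $z_1,\dots,z_r$. Suppose that $\hat{\mathcal C}$ and $\mathcal C'$ carry the same piece of $S$ and are defined on a common connected neighborhood of it. Then each $z_i$ is a rational combination of the exponents of $\mathcal C'$, plus a constant, throughout that neighborhood.

(c) If the original classifier is reduced on $S$, the identities in (a) can be chosen to hold on an open subset of $\mathbb R^N$.

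*Proof.* (a) After regularizing and shrinking $S$, we may assume that $S$ is a boundary patch of a gate $g$ of $\mathcal C'$. Let $y'$ be the vector of its $n'$ exponents, and let $\delta'$ be the shift gradient of $g$.

Join the two lists of gates. Let $\tilde\Pi$ be the projection that belongs to the joint exponents $(y,y')$. The derivations $D_b$ of the joint list do not depend on which gate is the discriminant. Applying (2) to both $h$ and $g$ gives
$$\tilde\Pi(\delta,0)/h_N=\tilde\Pi(0,\delta')/g_N\quad\text{on }S.$$
Relations of $y$ are also relations of the joint list, so $\tilde\Pi(\delta,0)=\tilde\Pi(\Pi\delta,0)$. Hence
$$\tilde\Pi(R\times0)\subset\tilde\Pi(0\times\mathbb R^{n'}).$$
For rational $q\in R$, the rational linear system $\tilde\Pi(0,q')=\tilde\Pi(q,0)$ has a real solution $q'$, and therefore a rational one. Then $(q,-q')$ is a relation, as required.

(b) On $S$, the functions in (a) form a rational space of dimension $r$ modulo constants. Applying (a) to $\hat{\mathcal C}$ shows that this space is the span of $z_1,\dots,z_r$.

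We use induction on $i$. Form a list from the gates of $\hat{\mathcal C}$ that precede its $i$th exponential, followed by the gates of $\mathcal C'$. Let $A_k$ be the ring of the part of this list that precedes its $(k+1)$th exponential, or of the whole list if there is none. Let $k$ be least such that $A_k$ contains a nonzero function vanishing on $S$. Theorem 2 gives $k\ge r\ge i$.

By (a), $z_i$ agrees on $S$ with a rational combination of the first $k$ exponents of the list, plus a constant. The difference of the two functions lies in $A_{k-1}$ and vanishes on $S$. By the choice of $k$, it vanishes identically. The exponents involved are $z_1,\dots,z_{i-1}$ and exponents of $\mathcal C'$, so the induction hypothesis finishes the step.

(c) Take $\hat{\mathcal C}$ from Theorem 2, and apply (b) with the original classifier as the competitor. This gives $z_i=q_i\cdot y+\text{const}$ on an open set. Since there are no relations on $S$, the first paragraph of the proof of (b) shows that the $q_i$ form a basis of $R$. Now apply (b) to $\mathcal C'$. ∎

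### E. The Whole Boundary and the Multiclass Problem

Let $h_1,\dots,h_M$ be gates, and let the decision at $X$ be the set of indices $a$ that maximize $h_a(X)$. Call the rule *regular* if, wherever several discriminants tie for the maximum, the gradients of their differences from one of them are linearly independent.

For a regular rule, the points where exactly two classes $a$ and $a'$ tie for the maximum are covered by boundary patches of $h_a-h_{a'}$. Define $\Sigma$ by the integral of Definition 4, taken over all these points and all pairs of classes.

**Theorem 4.** Suppose that the rule is regular and that the classifier is reduced on every such patch. Let $r=\operatorname{rank}\Sigma$, and let $U'$ be connected and open, with compact closure in $U$.

(a) Some exponential classifier with $r$ exponentials makes the same decision at every point of $U'$.

(b) There is a finite set of boundary points with the following property. If $U'$ contains it, every exponential classifier that makes the same decisions on $U'$ has at least $r$ exponentials. Its exponents span, over $\mathbb Q$ and modulo constants, every function $q\cdot y$ with $q$ rational in the range of $\Sigma$.

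*Proof.* The range $R$ of $\Sigma$ is the sum of the ranges for the individual patches. It is rational by Theorem 1(a), and $R^\perp$ lies in the space $V$ of every patch.

(a) Consider a point at which the classes in a set $I$ tie for the maximum. Let $a,a'\in I$ be distinct. By regularity, the sheet $h_a=h_{a'}$ near this point is a patch, and it has a piece on which only $a$ and $a'$ attain the maximum. The patch and that piece have the same space $V$.

By Theorem 1(b), small shifts in $R^\perp$ preserve the sign of $h_a-h_{a'}$ near the point. By continuity, classes outside $I$ stay below the maximum. Compactness now gives an $\eta>0$ such that shifts in $R^\perp$ of norm below $\eta$ preserve all decisions on $U'$. Apply Lemma 5.

(b) Choose finitely many patches whose ranges span $R$, and one point on each. A classifier that makes the same decisions on $U'$ carries each of these patches. The identities of Theorem 3(c) extend to all of $U'$ by analyticity. Hence its exponents span all $q\cdot y$ with $q\in R\cap\mathbb Q^n$. Since the $y_j$ are independent modulo constants, this space has dimension $r$. ∎

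### F. Accuracy with Too Few Features

Polynomials of growing degree can approximate any patch. A statement about approximation must therefore limit the size of the competitor. It need not limit the coefficients.

**Theorem 5.** Let $S$ be a boundary patch of rank $r$, and let $W\subset U$ be a connected open set that meets $S$. For every $s$ there is an $\varepsilon>0$ with the following property. Let $g$ be the discriminant of an exponential classifier on $W$ that has fewer than $r$ exponentials, at most $s$ gates, and gate polynomials of degree at most $s$. Then $g$ and $h$ differ in sign on a subset of $W$ of volume at least $\varepsilon$.

The proof uses three published facts. The real field with exponentiation is o-minimal [18]. Its definable families therefore have $C^k$ cell decompositions for every $k$ [19]. A Hausdorff limit of compact sets of dimension at most $d$, taken from a bounded definable family, has dimension at most $d$ [20].

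*Proof.* We may take $W$ to be a bounded box $Q\times I$ that contains the graph of $\xi$ over $Q$. Suppose that there are competitors $g_m\not\equiv0$ whose disagreement with $h$ tends to zero. Passing to a subsequence, we may assume that they have the same pattern of gates, with $n'<r$ exponentials, and differ only in their coefficient vectors $c_m$ and choices of roots.

By Lemma 4, there are multi-indices $\alpha_1,\dots,\alpha_r$ such that the entries of
$$\Gamma\xi=(x',\partial^{\alpha_1}\xi,\dots,\partial^{\alpha_r}\xi)$$
are algebraically independent. Let $k=\max_l|\alpha_l|$.

*The competitors satisfy equations of bounded degree.* Treat the coefficients and gate values as indeterminates, and invert the polynomials $T_w$. The rules for differentiating gates define derivations $L_1,\dots,L_N$ of this Noetherian ring. They represent $\partial/\partial x_1,\dots,\partial/\partial x_N$ for every classifier with the given pattern.

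For some $e$, the element $L_N^{e+1}g$ lies in the ideal generated by $g,L_Ng,\dots,L_N^eg$. Thus each $g_m$ satisfies a linear differential equation of order $e+1$ on vertical lines. Since $g_m\not\equiv0$, it cannot vanish together with its first $e$ derivatives in $x_N$ on a graph over an open set.

Let $\zeta$ be a $C^k$ function whose graph lies in $\{g_m=0\}$. Near each point of a dense open subset of its domain, there is therefore a $j<e$ such that $L_N^jg=0$ and $L_N^{j+1}g\ne0$ along the graph. There, implicit differentiation expresses $\Gamma\zeta$ as a fixed rational function of the coefficients and gate values.

Fix the coefficients and leave the values of the exponential gates unconstrained. The conditions $T=0$ and $T_w\ne0$ then define a semialgebraic manifold of dimension $N+n'$, to which $L_N$ is tangent. The conditions $L_N^jg=0\ne L_N^{j+1}g$ cut out a hypersurface in it. The image of this hypersurface under the rational function has dimension at most $N+n'-1$, so it has empty interior in $\mathbb R^{N-1+r}$.

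These images form a semialgebraic family as the coefficients vary. By quantifier elimination, each lies in the zero set of a nonzero polynomial of bounded degree. Multiply these polynomials over $j$ and use continuity. We obtain polynomials $P_m$ of bounded degree, with coefficient vectors of norm 1, such that
$$P_m(\Gamma\zeta)=0\quad\text{for every } C^k \text{ graph } \zeta \text{ in } \{g_m=0\}.\tag{3}$$

*The boundaries converge with their derivatives.* The graph of a classifier's gate vector is a connected component of the set of solutions over $W$ of its gate equations with $T_w\ne0$. Hence the $g_m$ belong to a single definable family.

Cell decomposition gives compact sets $E_m\subset\bar Q$, from a single definable family and of dimension below $N-1$, with the following property. Over each component of $Q\setminus E_m$, the zero set of $g_m$ consists of boundedly many $C^{k+2}$ graphs, and each of their partial derivatives up to order $k+2$ has constant sign.

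We may include $\partial Q$ in $E_m$ and assume that the $E_m$ converge in the Hausdorff metric. The limit has dimension below $N-1$, so some fixed ball misses $E_m$ for all large $m$.

A bounded function that is convex or concave along a coordinate direction has a bounded derivative in that direction on a smaller ball. Applying this repeatedly, we find that the graphs have uniformly bounded derivatives up to order $k+1$ on a smaller ball. Along a subsequence, their number is constant and they converge in $C^k$.

Suppose that a point of $S$ over this ball lies on none of the limit graphs. Then, for large $m$, $g_m$ has constant sign on a fixed neighborhood of that point. But $h$ takes both signs there, which contradicts the assumption on the disagreement. So finitely many limit graphs cover this part of $S$, and one of them equals $\xi$ on an open set.

Along a further subsequence, $P_m\to P\ne0$. Then (3) gives $P(\Gamma\xi)=0$, contrary to algebraic independence. ∎

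## VI. EXAMPLES AND RESULTS

### A. A Classifier with Redundant Features

**Example 1.** Let
$$u_1=e^{x_3},\quad u_2=e^{x_1+u_1},\quad u_3=e^{x_2+u_1},\quad u_4=e^{u_1},\qquad h=u_2+u_3-u_4 .$$
The classifier is reduced, and $\delta=(0,u_2,u_3,-u_4)$ on the boundary. The null space is spanned by $(1,0,0,0)$ and $(0,1,1,1)$, so the rank is 2. The range gives the exponents $y_2-y_4=x_1$ and $y_3-y_4=x_2$. Indeed, the boundary is $e^{x_1}+e^{x_2}=1$. By Theorem 2, no single exponential, logarithm or sine can produce it, whatever algebraic operations are added.

### B. Classifiers with a Linear Output Layer

The next lemma shows that the hypotheses of Theorem 4 hold for typical two-class output layers. Write $\partial_b$ for the derivative along the shift $b$, taken at zero.

**Lemma 6.** Suppose that the exponents are independent over $\mathbb Q$ modulo constants on $U$. Let $\Phi$ be a vector of gates whose Jacobian has rank at least 2 somewhere, and let $h=c_0+c\cdot\Phi$. For almost every $c$, and then for almost every $c_0$, the following hold. The gradient of $h$ is nonzero on the boundary, the classifier is reduced on every patch, and every patch has
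$$V=\{b:\partial_b\Phi\equiv0\}.$$

*Proof.* For each nonzero rational $q$, consider the set where $\nabla(c\cdot\Phi)$ and $\nabla(q\cdot y)$ are linearly dependent. For each rational $b$ with $\partial_b\Phi\not\equiv0$, consider the set where $c\cdot\partial_b\Phi=0$.

Each of these sets equals $U$ only when $c$ lies in a proper subspace. For sets of the first kind, this follows from the rank assumption. Fix $c$ outside these countably many subspaces. All the sets then have volume zero, by analyticity. By Sard's theorem and the coarea formula, almost every level set of $c\cdot\Phi$ is regular and meets their union in area zero.

A nonzero relation would place a patch inside a set of the first kind. A rational $b\in V$ with $\partial_b\Phi\not\equiv0$ would place it inside a set of the second kind. Since $V$ has a rational basis, $\partial_b\Phi\equiv0$ for all $b\in V$. The reverse inclusion is immediate. ∎

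**Example 2 (Gaussian mixtures).** Let two classes be Gaussian mixtures with $n+1$ components in all. After division by one component, the Bayes discriminant is
$$h=a_0+\sum_{j=1}^na_je^{y_j},$$
where the $y_j$ are polynomials of degree at most 2. Suppose that no nonempty proper subsum vanishes on $S$.

If $b\in V$, Theorem 1 gives $a_0+\sum_ja_je^{tb_j}e^{y_j}=0$ on $S$ for small $t$. Group the terms by the value of $b_j$, with the value 0 for $a_0$. Each group must vanish, so $b=0$. Therefore $d(S)$ is the rational dimension of the span of the $y_j$ on $S$, modulo constants.

With one Gaussian per class this dimension is 0, and we recover the quadratic boundary of [1]. Now suppose that the $y_j$ are rationally independent modulo constants on $\mathbb R^N$, and that two of them have independent gradients somewhere. Lemma 6 then gives $d(S)=n$ for almost all weights. By Theorem 5, exponential classifiers of any fixed size with fewer than $n$ exponentials have error bounded away from the Bayes error.

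**Example 3 (deep networks).** Consider a layered network with $n$ hidden neurons and logistic, tanh or SiLU activation. Assume the following.

- The rows of each hidden weight matrix are independent over $\mathbb Q$. This holds for almost all weights, and for every matrix of full row rank.
- Each neuron before the last hidden layer has a nonzero outgoing weight.
- The last hidden layer $\Phi$ has a Jacobian of rank at least 2 somewhere.

Then, for almost all output weights in the sense of Lemma 6, every boundary patch has $d(S)=n$.

*Proof.* A tanh network is a logistic network with rescaled weights and adjusted biases. Put $\sigma_j=u_j/(1+u_j)$. The output $a_j$ of neuron $j$ is then $\sigma_j$ or $y_j\sigma_j$.

We first check that the exponents are rationally independent modulo constants. This holds for the first layer. If it holds up to layer $\ell$, Lemma 1 makes $x$ and the $u_j$ of those layers algebraically independent. A nonzero rational combination of the exponents of layer $\ell+1$ depends on some $u_i$ of layer $\ell$, while the earlier exponents do not. So independence holds up to layer $\ell+1$.

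By Lemma 6, it remains to show that $\partial_b\Phi\equiv0$ implies $b=0$. For the two activations, $\partial_ba_i$ equals
$$\sigma_i(1-\sigma_i)(\partial_by_i+b_i)\qquad\text{or}\qquad \sigma_i\,\partial_by_i+y_i\sigma_i(1-\sigma_i)(\partial_by_i+b_i).$$
Each is a polynomial in $\sigma_i$ with no constant term, whose coefficients come from earlier layers.

Suppose that a sum $\sum_iw_i\,\partial_ba_i$ over one layer is constant. By algebraic independence, the constant is zero. The coefficient of $\sigma_i^2$ also shows that $\partial_by_i=-b_i$ whenever $w_i\ne0$.

In the last layer this gives $\partial_by_j=-b_j$ for every neuron $j$. But $\partial_by_j$ is itself such a sum over the previous layer. So $b_j=0$, and $\partial_by_i=-b_i$ throughout the previous layer. Continuing down to the first layer, where $\partial_by_i=0$, gives $b=0$. ∎

Thus no change of depth or architecture, and no amount of algebraic processing, reproduces even one patch of such a network with fewer nonlinear features than it has hidden neurons.

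## VII. CONCLUSION

For classifiers built from exponentials and algebraic operations, any regular patch of the decision boundary determines how many nonlinear features are necessary near it, and which exponents are needed. The number is the rank of a matrix of boundary velocities. The rational vectors in its range give the necessary exponents, and its null space shows which exponentials can be removed without changing a decision. Under the regularity and independence conditions of Theorem 4, the count of exponentials extends to a whole multiclass rule.

The results assume exact real arithmetic and do not count algebraic operations. We do not claim that rational relations or exact ranks can be decided from floating-point data. Theorem 5 shows that too few exponentials cost accuracy at every fixed size, but it gives no value for that cost. Bounding the cost in terms of the small eigenvalues of the nonlinear DBFM remains open.

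## REFERENCES

[1] C. Lee and D. A. Landgrebe, "Feature extraction based on decision boundaries," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 15, pp. 388–400, 1993.

[2] C. Lee and D. A. Landgrebe, "Decision boundary feature extraction for non-parametric classification," *IEEE Trans. Syst. Man Cybern.*, vol. 23, pp. 433–444, 1993.

[3] C. Lee and D. A. Landgrebe, "Decision boundary feature extraction for neural networks," *IEEE Trans. Neural Networks*, vol. 8, pp. 75–83, 1997.

[4] A. De, E. Mossel and J. Neeman, "Robust testing of low-dimensional functions," arXiv:2004.11642.

[5] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis, "Agnostically learning multi-index models with queries," arXiv:2312.16616.

[6] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, vol. 10, pp. 507–555, 1994.

[7] V. Vlačić and H. Bölcskei, "Affine symmetries and neural network identifiability," arXiv:2006.11727.

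[8] M. Grillo and G. Montúfar, "Most ReLU networks admit identifiable parameters," arXiv:2605.03601.

[9] K. Kohn, G. L. Marchetti, A. Massarenti and M. Mella, "Linear independence of polynomial compositions and identifiability of deep neural networks," arXiv:2608.27113.

[10] N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez and A. Shamir, "Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting," arXiv:2410.05750.

[11] N. Pippenger, "Computational complexity of algebraic functions," *J. Comput. Syst. Sci.*, vol. 22, pp. 454–470, 1981.

[12] D. Grigoriev, M. Singer and A. Yao, "On computing algebraic functions using logarithms and exponentials," *SIAM J. Comput.*, vol. 24, pp. 242–246, 1995.

[13] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.

[14] M. Rosenlicht, "On Liouville's theory of elementary functions," *Pacific J. Math.*, vol. 65, pp. 485–492, 1976.

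[15] R. H. Risch, "Algebraic properties of the elementary functions of analysis," *Amer. J. Math.*, vol. 101, pp. 743–759, 1979.

[16] J. Kirby, "Exponential algebraicity in exponential fields," *Bull. London Math. Soc.*, vol. 42, pp. 879–890, 2010.

[17] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Automat. Control*, vol. 22, pp. 728–740, 1977.

[18] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, pp. 1051–1094, 1996.

[19] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[20] J.-M. Lion and P. Speissegger, "A geometric proof of the definability of Hausdorff limits," *Selecta Math.*, vol. 10, pp. 377–390, 2004.
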